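\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jy}{\langle y\rangle}

\title{Smoothness of the Lagrangian flow up to blow-up in two-dimensional Keller--Segel chemotaxis systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Keller--Segel (KS) system models the aggregation of cells by chemotaxis. In the plane its solutions can collapse into Dirac masses in finite time. Lagrangian solvers such as DeepLagrangian rest on the expectation that particle positions are easier to represent than the collapsing density. We prove a strong form of this expectation: the Lagrangian flow map remains infinitely differentiable in the particle label up to and including the blow-up time. The result needs no symmetry, allows incompressible advection, and holds whenever each Dirac mass has the minimal size $8\pi$. It covers every blow-up solution of total mass at most $16\pi$ and every radial one. The particles that form a Dirac mass fill a closed topological disc with smooth boundary, and each interior particle settles at a definite position in the rescaled aggregate. As a consequence, a density of height $H$ is reproduced to any fixed relative accuracy by a polynomial map of degree $H^{o(1)}$, whereas a polynomial approximation of the density itself needs degree at least $cH^{1/2}$. In three dimensions we show that smoothness fails for the stable self-similar blow-up.
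\end{abstract}

\section{Introduction}
Many cells steer by the gradient of a chemical that they secrete themselves. This form of chemotaxis can gather a dispersed population into dense aggregates, and Keller and Segel \cite{KS} proposed its standard model. In the plane, with normalized coefficients and a prescribed fluid velocity $\bv$, the parabolic--elliptic Keller--Segel (KS) system reads
\begin{equation}\label{ks}
\partial_t\rho+\nabla\cdot(\rho\bv)=\Delta\rho-\nabla\cdot(\rho E[\rho]),\qquad
E[\rho](x)=-\frac1{2\pi}\int_{\R^2}\frac{x-y}{|x-y|^2}\rho(y)\,dy .
\end{equation}
Here $\rho$ is the cell density and $E[\rho]$ is the chemical gradient. The total mass $M$ is conserved.

When $\bv=0$ and $M>8\pi$, the solution blows up at a finite time $T$ \cite{Wei}. It then forms finitely many Dirac masses \cite{SS}, whose sizes are multiples of $8\pi$ \cite{Suz,CLW}. The basic mechanism is the concentration of the steady state
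\[
U(y)=\frac{8}{(1+|y|^2)^2},\qquad \int U=8\pi,\qquad E[U]=\nabla\log U .
\]
Herrero and Vel\'azquez \cite{HV} constructed such solutions. Rapha\"el and Schweyer \cite{RS} proved radial stability, and Collot et al.\ \cite{CGMN} obtained the sharp rate and nonradial stability. Buseghin et al.\ \cite{BDPM} constructed blow-up at several points. Mizoguchi \cite{Miz} showed that all radial blow-up follows the same law; see also \cite{BC}. Two concentrating profiles can also collide and leave a mass $16\pi$ \cite{CGMN2}. These results are Eulerian: they describe the density and do not follow the particles.

Lagrangian methods compute a map that transports the density. Examples include the mass transport scheme of Blanchet et al.\ \cite{BCC} and the evolving diffeomorphisms of Carrillo et al.\ \cite{CRW}. More recent methods represent the velocity or the map by a neural network \cite{BV,SW,LL}. In particular, the DeepLagrangian method of Feng, Ng and Zhang \cite{FNZ} fits the flow map of \eqref{ks} with a smooth invertible network. Their experiments reproduce the aggregation patterns close to blow-up, and they attribute this to the adaptivity of the Lagrangian description.

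This explanation raises a question about the equation itself: \emph{does the map being learned stay regular when the density becomes singular?} The analysis in \cite{FNZ}, like that of the Coulomb case in \cite{SW}, assumes a Lipschitz bound on the velocity. No such bound survives to time $T$, so the theory of ordinary differential equations (ODEs) does not even give continuity of the limiting map. We know of no earlier result on the smoothness of the flow map at the blow-up time, even for radial solutions.

We answer the question when every Dirac mass has size $8\pi$. This condition is automatic if $M\le16\pi$, and for radial solutions of any mass. Our contributions are the following.
\begin{itemize}
\item We prove that the flow map converges in $C^\infty_{\rm loc}$ as $t\to T$. After a logarithmic change of time, it is jointly smooth in label and time up to blow-up (Theorem \ref{main}).
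\item We identify the particles that collapse. For each Dirac mass they fill a smoothly embedded closed disc, and we give their limiting positions in the rescaled aggregate (Theorem \ref{main}).
\item We separate the two descriptions quantitatively. A peak of height $H$ needs polynomial degree $H^{o(1)}$ in Lagrangian variables and at least $cH^{1/2}$ in Eulerian variables (Corollary \ref{cor}).
\item We show that in three dimensions the flow map of the stable self-similar blow-up is unbounded in $C^{3,\alpha}$ for every $\alpha>0$ (Proposition \ref{3d}).
\end{itemize}
Thus planar collapse is a geometric blow-up in the sense familiar from shock formation \cite{Ali}: a smooth change of variables loses invertibility. Here it degenerates on a whole disc at once.

The paper proceeds as follows. Section 2 sets up the Lagrangian framework. Section 3 introduces the tools and the coordinates used in the proof. Section 4 proves the main results. Section 5 applies them to the test problems of \cite{FNZ} and treats three dimensions. Section 6 concludes.

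\section{Lagrangian framework}
Throughout, $\bv=\bv(x)$ is divergence free and bounded together with all its derivatives. The initial density is $0\le\rho^0\in L^1\cap L^\infty(\R^2)$, with mass $M>0$. Standard local theory gives a maximal solution on $[0,T)$. It is smooth and positive for $t>0$, and its derivatives are bounded on compact subintervals of $(0,T)$. We assume $T<\infty$, so $\rho$ is unbounded as $t\to T$.

With $V=\bv+E[\rho]$, equation \eqref{ks} has the two equivalent forms
\begin{gather}
\partial_t\rho-\Delta\rho+V\cdot\nabla\rho=\rho^2,\label{nondiv}\\
\partial_t\rho+\nabla\cdot(\rho\A)=0,\qquad \A=V-\nabla\log\rho .\nonumber
\end{gather}
Since $\rho^0$ may be rough, we label particles by their position $a$ at an arbitrary fixed time $t_0\in(0,T)$. The \emph{flow map} is defined by
\begin{equation}\label{ode}
\partial_tX_t(a)=\A(X_t(a),t),\qquad X_{t_0}(a)=a .
\end{equation}
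By Lemma \ref{far} below, $X_t$ is a diffeomorphism of $\R^2$ for $t_0\le t<T$. The density is recovered from
\begin{equation}\label{jac}
\rho(X_t(a),t)\det DX_t(a)=\rho(a,t_0).
\end{equation}
In particular $\int^T\|\nabla\A\|_\infty\,dt=\infty$. The Lagrangian loss of \cite{FNZ} is the mean square residual of \eqref{ode}. Thus $X_t$, composed with a fixed map from the latent space, is the target of that method.

By \eqref{lip} below, $\rho(t)$ converges narrowly to a measure $\rho_T$ as $t\to T$. Its atoms $x_i$ are the \emph{collapses}, and $m_i=\rho_T(\{x_i\})$. A collapse is \emph{simple} if $m_i=8\pi$. We also use the time variable
\[
\sigma(t)=\Big(1+\log\frac{T-t_0}{T-t}\Big)^{-1},\qquad \sigma(t_0)=1,\quad \sigma(T)=0 .
\]
Constants $c,C>0$ may depend on the solution, on $t_0$, and on the exponents and orders of differentiation involved. They do not depend on $t$. We write $\jy=(1+|y|^2)^{1/2}$.

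\section{Methodology}
In this section we factor the motion near a collapse into a translation, a radial contraction and a remainder. The contraction carries the singularity but can be written down directly. The remainder will be regular enough for ODE theory.

\subsection{Symmetrization and rescaling}
Symmetrizing the interaction as in \cite{SS} gives, for $\phi\in C_b^2$,
\begin{equation}\label{weak}
\frac{d}{dt}\int\phi\rho=\int(\Delta\phi+\bv\cdot\nabla\phi)\rho-\frac1{4\pi}\iint\frac{(\nabla\phi(x)-\nabla\phi(y))\cdot(x-y)}{|x-y|^2}\rho(x)\rho(y).
\end{equation}
Hence
\begin{equation}\label{lip}
\Big|\frac d{dt}\int\phi\rho\Big|\le C(M)\big(\|\nabla^2\phi\|_\infty+\|\bv\|_\infty\|\nabla\phi\|_\infty\big).
\end{equation}
The rescaling $r^2\rho(x_*+ry,t_*+r^2s)$ solves \eqref{ks} with fluid velocity $r\bv(x_*+ry)$. We use two standard facts about it.

\smallskip\noindent\textbf{(R)} If $r\le1$ and $\rho\le Kr^{-2}$ on $B_r(x_*)\times(t_*-r^2,t_*]$, then on the cylinder of half the size
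\[
|\nabla^k\rho|\le C_{k,K}r^{-2-k},\qquad |\nabla^kV|\le C_{k,K}r^{-1-k}.
\]
This follows by alternating interior parabolic and elliptic estimates. The mass outside the ball contributes a harmonic field of size $O(M/r)$.

\smallskip\noindent\textbf{(C)} Consider rescalings with $r\to0$ and $t_*$ bounded away from $0$. By \eqref{lip}, a subsequence converges vaguely, for every $s\le0$, to measures $\mu_s$. Applying \eqref{lip} to cutoffs at large scales shows that $\mu_s$ has constant mass and is narrowly continuous. On a time interval where the rescalings are locally bounded, they converge with all spatial derivatives to a solution of \eqref{ks} with $\bv=0$. Indeed, the mass outside $B_R$ contributes only $O(M/R)$ to $E$ on compact sets.

\smallskip
We also need a Gaussian identity of the type used by Wei \cite{Wei}. Let $f(s)$ be a solution with $\bv=0$ and mass $m$. Put $\theta=s_1-s>0$ and $\phi=e^{-|x|^2/4\theta}$. Then $\partial_s\phi+\Delta\phi=-\phi/\theta$ and
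\[
2(x\phi(x)-y\phi(y))=(\phi(x)+\phi(y))(x-y)+(\phi(x)-\phi(y))(x+y).
\]
So \eqref{weak} gives
\begin{equation}\label{gauss}
\theta\frac d{ds}\int\phi f=-\Big(1-\frac m{8\pi}\Big)\int\phi f-\frac1{16\pi}\iint W(x,y)f(x)f(y),
\end{equation}
where
\[
W(x,y)=\frac{(\phi(x)-\phi(y))(|y|^2-|x|^2)}{|x-y|^2}\ge0 .
\]

\subsection{The comoving frame}\label{frame}
Fix a simple collapse and translate it to the origin. Choose $r_0\le1$ so that $\overline B_{4r_0}$ contains no other collapse. Lemma \ref{bubble} will show that, for $t$ near $T$, the density has a unique maximum point $\xi(t)$ in $B_{2r_0}$, and that $\xi$ is smooth. Define
\[
u(x,t)=\rho(\xi(t)+x,t),\qquad u(0,t)=\frac8{\lambda(t)^2},\qquad n(r,t)=\frac1{2\pi}\int_{B_r}u(x,t)\,dx .
\]
Write $r=|x|$, let a bar denote the average over circles centered at $0$, and let $\Pi g=g-\bar g$. Set
\[
w=u-\bar u,\qquad G=E[w]+\bv(\xi+\cdot)-\dot\xi,\qquad G_r=G\cdot x/r .
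\]
Then $n_r=r\bar u$, $E[\bar u]=-nx/r^2$ and $\nabla\cdot G=-w$. In particular $\overline{G_r}=0$. Equation \eqref{nondiv} becomes
\begin{equation}\label{ueq}
u_t=\Delta u+\frac nr\partial_ru-G\cdot\nabla u+u^2 .
\end{equation}
Applying $\Pi$, and integrating over $B_r$, gives respectively
\begin{gather}
w_t-\Delta w-\frac nr\partial_rw=\Pi\big((u+\bar u)w-G\cdot\nabla u\big),\label{weq}\\
n_t=n_{rr}+\frac{n-1}r\,n_r-F,\qquad F=r\,\overline{wG_r}.\label{neq}
\end{gather}
Since $\nabla u(0,t)=0$ for all $t$, the gradient of \eqref{ueq} at the origin yields
\begin{equation}\label{mod}
\nabla w(0,t)=0,\qquad \nabla^2u(0,t)\,G(0,t)=\nabla\Delta w(0,t).
\end{equation}

\subsection{Mass coordinates}
Define the radial diffeomorphism $Y_t$ and its inverse $R_t$ by
\begin{equation}\label{Y}
Y_t(x)=\frac{\sqrt{n(r,t)}}{2}\,\frac xr,\qquad R_t=Y_t^{-1},\qquad \det DY_t=\frac{\bar u}8 .
\end{equation}
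The ball of mass $8\pi$ is mapped onto the unit disc. In the comoving frame a particle has velocity $E[\bar u]+G-\nabla\log u$. By \eqref{neq}, this equals $-(n_t/n_r)\,x/r+e$, where
\begin{equation}\label{e}
e=G-\frac{\nabla w}u+\frac{w\nabla\bar u}{u\bar u}-\frac{\overline{wG_r}}{\bar u}\,\frac xr .
\end{equation}
The first part of the velocity leaves $Y_t$ unchanged. Therefore $S_t(a)=Y_t(X_t(a)-\xi(t))$ satisfies
\begin{equation}\label{factor}
X_t=\xi(t)+R_t\circ S_t,\qquad \partial_tS_t=b(S_t,t),\qquad b=(DY_t\,e)\circ R_t .
\end{equation}
We will show that every $C^k$ norm of $R_t$ is bounded and that every $C^k$ norm of $b$ is integrable in time.

\section{Theoretical analysis}
We prove eight lemmas and then the main theorem. The first two are essentially known when $\bv=0$ \cite{SS,Suz,CLW}; we include proofs to cover advection. Sharper forms of the profile and rate in Lemmas \ref{bubble} and \ref{scale} are known for radial solutions \cite{Miz} and for the solutions constructed in \cite{CGMN}. Here they are needed for every simple collapse.

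\subsection{The profile of a simple collapse}
\begin{lemma}\label{eps}
For $m<8\pi$ there are $c,C>0$ with the following property. If $t_0\le t<T$, $r\le1$ and $\int_{B_{4r}(x)}\rho(t)\le m$, then $\rho(\cdot,t')\le Cr^{-2}$ on $B_r(x)$ for all $t'<T$ with $|t'-t|\le cr^2$.
\end{lemma}
\begin{proof}
By \eqref{lip}, for small $c$ the mass in $B_{3r}(x)$ is at most $m'=(m+8\pi)/2$ when $|t'-t|\le2cr^2$. Suppose the bound fails along a sequence $(x_j,t_j,r_j)$, at times $t_j'$. Maximize $\delta^2\rho$ over $\overline B_{3r_j}(x_j)\times[t_j-2cr_j^2,t_j']$, where $\delta$ is the parabolic distance to the parabolic boundary. The maxima tend to infinity.

Rescale about the maximum points so that the density there equals $1$. The rescalings are bounded by $4$ on cylinders that exhaust $\R^2\times(-\infty,0]$. By (C) we obtain an ancient solution $f$ with $f(0,0)=1$ and mass at most $m'$. Integrating \eqref{gauss} over $[-L,0]$ with $s_1=1$ gives
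\[
\int e^{-|x|^2/4}f(x,0)\,dx\le m'(1+L)^{-(1-m'/8\pi)} .
\]
Letting $L\to\infty$ gives a contradiction.
\end{proof}

\begin{lemma}\label{collapse}
\begin{enumerate}
\item[(a)] The set of collapses is finite and nonempty, and $m_i\ge8\pi$. For $t_0/2\le t<T$, all spatial derivatives of $\rho$ and $V$ are bounded outside any neighborhood of this set, and $\rho$ has a positive lower bound on each compact subset of $\R^2$.
\item[(b)] Suppose that $m_i<16\pi$, or that $\bv=0$ and $\rho^0$ is radial. Then $m_i=8\pi$, and every vague limit of $(T-t)\rho(x_i+\sqrt{T-t}\,\cdot\,,t)$ as $t\to T$ is a Dirac mass of size $8\pi$.
\item[(c)] If $M\le16\pi$, there is exactly one collapse and it is simple.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $\rho_T(\{x\})<8\pi$, Lemma \ref{eps} applies on a fixed ball around $x$ for all $t$ near $T$. By tightness it also applies uniformly near infinity. With (R) and the unboundedness of $\rho$, this proves everything except the lower bound. The Harnack inequality gives a lower bound, up to time $T$, on any circle enclosing all collapses. The minimum principle for \eqref{nondiv} extends it to the inside.

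(b) We follow the quantization argument of \cite{Suz,CLW}. Apply (C) about $(x_i,T)$, so that $\mu_0=m_i\delta_0$. Let $\Sigma$ be the set of $(y,s)$ with $\mu_s(\{y\})\ge8\pi$. Under either hypothesis, each time slice of $\Sigma$ has at most one point. By narrow continuity, $\Sigma$ is closed, and it is bounded on bounded time intervals.

Off $\Sigma$, Lemma \ref{eps} and (R) show that $\mu_s$ has a smooth density $f\ge0$ with $f_s-\Delta f\ge-C|\nabla f|$ locally. This density vanishes at $s=0$. Every point outside $\Sigma$ can be joined to the slice $s=0$, avoiding $\Sigma$, by moving far out in space and then forward in time. The strong maximum principle gives $f=0$. Hence $\mu_s=m_i\delta_{p(s)}$ with $p$ continuous.

Take $0\le\phi\in C_c^\infty$ equal to $|y-p(-1)|^2$ near $p(-1)$. Passing to the limit in \eqref{weak} gives
\[
\int\phi\,d\mu_s=\Big(4m_i-\frac{m_i^2}{2\pi}\Big)(s+1)
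\]
for $s$ near $-1$. The left side is nonnegative on both sides of $s=-1$, so $m_i=8\pi$.

(c) The lower bound in (a) gives $\sum m_i<M$. Now use (a) and (b).
\end{proof}

In Lemmas \ref{bubble}--\ref{lower} we fix a simple collapse and use the notation of Section \ref{frame}.

\begin{lemma}\label{bubble}
For $t$ near $T$ the maximum point $\xi(t)$ is unique, nondegenerate and smooth in $t$. Moreover, the following hold.
\begin{enumerate}
\item[(a)] As $t\to T$, we have $\xi(t)\to0$, $\lambda(t)^2=o(T-t)$, and
\[
\lambda(t)^2u\big(\lambda(t)y,\,t+\lambda(t)^2s\big)\to U(y)
\]
with all $y$-derivatives, locally uniformly on $\R^2\times(-\infty,0]$.
\item[(b)] For $r\le r_0$, $|\nabla^ku|\le C(\lambda+r)^{-2-k}$ and $|\nabla^kE[u]|\le C(\lambda+r)^{-1-k}$.
\item[(c)] For each $\eta>0$ there are $K\ge1$ and $r_1\in(0,r_0/2)$ such that, for $t$ near $T$,
\[
r^2u+r^3|\nabla u|+|n-4|\le\eta\qquad\text{when }K\lambda\le r\le r_1 .
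\]
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is a compactness and rigidity argument in the spirit of \cite{KM}. All dilations below preserve mass.

\emph{Step 1: limit profiles.} Let $\ell(t)$ be the least radius of a ball that is centered in $\overline B_{2r_0}$ and carries mass $4\pi$. Let $p(t)$ be the center of such a ball. By Lemma \ref{collapse}, $p\to0$ and $\ell=o(\sqrt{T-t})$. Lemma \ref{eps} and (R) give $|\nabla^k\rho|\le C\ell^{-2-k}$ on $B_{2r_0}$. So the functions $\ell^2\rho(p+\ell\,\cdot\,,t)$ have a nonempty compact set $\cC$ of limit points in $C^\infty_{\rm loc}$ as $t\to T$, and $\cC$ is uniformly bounded.

Each $f\in\cC$ has mass $4\pi$ in $B_1$, at most $4\pi$ in every unit ball, and at most $8\pi$ in total. If its mass were less than $8\pi$, Lemma \ref{eps} with $r=R\ell$ would give $f\le CR^{-2}$ on $B_R$ for every $R$, which is impossible. Thus every element has mass $8\pi$, and $\cC$ is compact in $L^1$.

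\emph{Step 2: ancient solutions.} Let $f\in\cC$ arise along $t_j\to T$. By (C) it extends to measures $\mu_s$, $s\le0$, of mass $8\pi$. Fix $s$ and apply Step 1 along $t_j'=t_j+\ell(t_j)^2s$. The ratio $\ell(t_j')/\ell(t_j)$ is bounded, since otherwise $\mu_s=0$. The shift $(p(t_j')-p(t_j))/\ell(t_j)$ is also bounded, since otherwise mass $16\pi$ would concentrate at the origin. Therefore $\mu_s$ is either a Dirac mass or a dilated translate of an element of $\cC$.

Let $(s_*,0]$ be the maximal interval on which $\mu_s$ is not a Dirac mass. On it, $\mu_s=f(s)$ is a smooth solution by Lemma \ref{eps} and (C). Put
\[
\alpha(s,\theta)=\int\big(1-e^{-|x|^2/4\theta}\big)\,d\mu_s,
\]
and let a prime denote differentiation in $s$ with $s+\theta$ fixed. By \eqref{gauss}, $16\pi\theta\alpha'=\iint Wff$. To bound $W$, scale so that $4\theta=1$ and let $|x|<|y|$. Then
\[
W\le(\phi(x)-\phi(y))\frac{|y|+|x|}{|y|-|x|}\le(|x|+|y|)^2\phi(x).
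\]
The middle expression is at most $3$ if $|y|\ge2|x|$. The last one is at most $9/e$ otherwise, and is always at most $4|y|^2$. Hence $W\le C(1-\phi(y))$, and
\begin{equation}\label{aup}
0\le\theta\alpha'\le C\alpha .
\end{equation}
The same holds for a Gaussian with any center. If $s_*$ were finite, we could center it at the atom of $\mu_{s_*}$. Gronwall's inequality would then give $\alpha=0$ at later times, which is false. So $s_*=-\infty$.

\emph{Step 3: uniform tails.} We claim that there is $\kappa>0$, depending only on $\cC$, such that
\begin{equation}\label{alow}
\theta\alpha'\ge\kappa\alpha\qquad\text{whenever }\alpha\le2\pi .
\end{equation}
Write $f(s)=\ell^{-2}g((\cdot-p)/\ell)$ with $g\in\cC$, and put $B=B_\ell(p)$ and $h=\ell+|p|$. If $\alpha\le2\pi$, the ball $B_{2\sqrt\theta}$ carries more than $4\pi$. So its radius exceeds $\ell$ and it meets $B$. Thus $h\le6\sqrt\theta$, and $\phi\ge e^{-9}$ on $B$. By the mean value theorem,
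\[
\iint_{B\times B}Wff\ge\frac c\theta\iint_{B_1\times B_1}\frac{\big((\ell(x+y)+2p)\cdot(x-y)\big)^2}{|x-y|^2}g(x)g(y)\ge\frac{ch^2}\theta .
\]
The last step holds because the integral is a positive definite quadratic form in $(\ell,p)\in\R^3$ that depends continuously on $g\in\cC$. This bound controls $\int_{B_{2h}}(1-\phi)f\le8\pi h^2/\theta$. For $y\in B$ and $|x|\ge2h$ we have
\[
W\ge\tfrac13(\phi(y)-\phi(x))\ge c(1-\phi(x)),
\]
which controls the rest of $\alpha$. This proves \eqref{alow}.

Choose $\theta_0$ so that $\alpha(0,\theta_0)\le2\pi$ for all $f\in\cC$. Then \eqref{aup} and \eqref{alow} give $\alpha(-L,\theta_0+L)\le CL^{-\kappa}$. Since $\alpha$ decreases in $\theta$, for $L\ge\theta_0$ we obtain from \eqref{aup}
\[
\alpha(0,L)\le C\alpha(-L,2L)\le CL^{-\kappa}.
\]
Hence $\int_{|x|>R}f\le CR^{-2\kappa}$, uniformly for $f\in\cC$.

\emph{Step 4: rigidity.} The uniform bound and the tail estimate make the free energy
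\[
\mathcal F(f)=\int f\log f+\frac1{4\pi}\iint\log|x-y|\,f(x)f(y)
\]
finite and continuous on $\cC$. At mass $8\pi$ it is invariant under translations and dilations. Along $f(s)$ it decreases at the rate $\int f|\nabla\log f-E[f]|^2$; the same bounds justify the usual cutoff proof of this identity.

Let $f$ maximize $\mathcal F$ on $\cC$. By Step 2, $\mathcal F(f(s))\le\mathcal F(f)$ for $s<0$, so the dissipation vanishes and $-\Delta\log f=f$. By \cite{CL}, every integrable solution of this equation is a dilated translate of $U$. By the sharp logarithmic Hardy--Littlewood--Sobolev inequality \cite{CaL}, these functions are exactly the minimizers of $\mathcal F$ among densities of mass $8\pi$ with finite entropy and logarithmic moment. So every element of $\cC$ is a minimizer, and the normalization in Step 1 forces $\cC=\{U\}$. Each $f(s)$ is then a steady state, so $f(s)=U$ for all $s\le0$.

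\emph{Step 5: conclusion.} For $K$ large, $r_1$ small and $t$ near $T$, the annulus $K\ell/4\le|x-p|\le4r_1$ carries arbitrarily small mass. Apply Lemma \ref{eps} and (R) on balls of radius comparable to $|x-p|$, and interpolate between $L^1$ and $C^2$. This gives (b) and (c) with $(p,\ell)$ in place of $(\xi,\lambda)$. The maximum of $U$ is unique and nondegenerate, so the same is true of $\xi$, and $\xi$ is smooth by the implicit function theorem. Also $\lambda/\ell\to1$ and $\xi-p=o(\ell)$. Finally $\xi(t+\lambda^2s)-\xi(t)=o(\lambda)$, because the limit is stationary. All assertions follow.
\end{proof}

\subsection{The nonradial part}
The next two lemmas show that the nonradial part of the density is almost bounded, although the density itself has size $\lambda^{-2}$.

\begin{lemma}\label{liou}
Let $0<\beta<1$. Let $w$ and $G$ be continuous on $\R^2\times(-\infty,0]$, together with all spatial derivatives, and satisfy
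\begin{equation}\label{lin}
w_s=\Delta w-\nabla\log U\cdot\nabla w+2Uw-G\cdot\nabla U,\qquad \nabla\cdot G=-w,\qquad \operatorname{curl}G=0 .
\end{equation}
Suppose that $\bar w=0$, $\nabla w(0,s)=0$, $|w|\le C\jy^{-\beta}$ and $|G|\le C\jy^{1-\beta}$. Then $w=0$.
\end{lemma}
\begin{proof}
We first note that
\begin{equation}\label{ker}
-\Delta\varphi=U\varphi,\quad\bar\varphi=0,\quad\nabla\varphi(0)=0,\quad|\varphi|\le C\jy^{2-\beta}\qquad\Longrightarrow\qquad\varphi=0 .
\end{equation}
Indeed, the regular solution in the angular mode $k$ is $r^k\big(k+\frac{1-r^2}{1+r^2}\big)$. The gradient condition excludes $k=1$, and the growth condition excludes $k\ge2$.

Interior estimates on cylinders of radius $\jy/2$ give $|\nabla^kw|\le C\jy^{-\beta-k}$ and $|\nabla^kG|\le C\jy^{1-\beta-k}$. By \eqref{lin}, $|w_s|\le C\jy^{-2-\beta}$. For fixed $h>0$, the difference $w(s)-w(s-h)$ therefore solves \eqref{lin} and is $O(\jy^{-2-\beta})$. Its source term $G\cdot\nabla U$ is $O(\jy^{-4-\beta})$, with the corresponding derivative bounds, so the argument can be repeated. Thus
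\[
z=w(s)-2w(s-h)+w(s-2h)\quad\text{satisfies}\quad|\nabla^kz|\le C\jy^{-4-\beta-k}.
\]
Let $\varphi=-\frac1{2\pi}\log|\cdot|*z$. Since $\bar z=0$, we have $\bar\varphi=0$, $\varphi=O(\jy^{-1})$ and $\nabla\varphi=O(\jy^{-2})$. The field belonging to $z$ differs from $\nabla\varphi$ by a harmonic field of sublinear growth, hence by a constant vector $g(s)$. With $\psi=z/U-\varphi=O(\jy^{-\beta})$, equation \eqref{lin} reads
\[
z_s=\nabla\cdot(U\nabla\psi)-g\cdot\nabla U .
\]
We use the linearized free energy $I=\int z\psi$, as in \cite{RS}. By antisymmetry of the kernel, $\int\psi\nabla U=\int zE[U]+\int UE[z]=0$. Hence
\[
I'=-2\int U|\nabla\psi|^2 .
\]
The Poincar\'e inequality on the sphere, in stereographic coordinates, gives $\int U\varphi^2\le\int|\nabla\varphi|^2=\int z\varphi$. By Cauchy--Schwarz, $\int z\varphi\le\int z^2/U$, that is, $I\ge0$.

Since $I$ is bounded, there are $s_j\to-\infty$ with $I'(s_j)\to0$. Because $\bar\psi=0$, we get $\psi(s_j)\to0$ in $L^2_{\rm loc}$, and then $I(s_j)\to0$ by the decay bounds. So $I\equiv0$ and $\psi\equiv0$. Now $z=U\varphi$, and \eqref{ker} gives $z=0$. This holds for all $h$ and $w$ is bounded, so $w$ is independent of $s$.

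Finally fix $s$, write $G=\nabla\varphi$ with $\bar\varphi=0$, and put $\psi=w/U-\varphi=O(\jy^{4-\beta})$. Then $\nabla\cdot(U\nabla\psi)=0$. Each angular coefficient solves $(rU\psi_k')'=k^2U\psi_k/r$ with $k\ge1$. If it is nonzero, we may normalize it so that $\psi_k\sim r^k$ at $0$. Then $rU\psi_k'$ is positive and increasing, so $\psi_k\ge cr^4$ for large $r$. This contradicts the growth bound. Hence $\psi=0$, and \eqref{ker} gives $w=0$.
\end{proof}

\begin{lemma}\label{radial}
For every $\beta\in(0,1)$ and $k\ge0$, for $r\le r_0/4$ and $t$ near $T$,
\[
|\nabla^kw|\le C(\lambda+r)^{-\beta-k},\qquad|\nabla^kG|\le C(\lambda+r)^{1-\beta-k},\qquad|\dot\xi|\le C .
\]
\end{lemma}
\begin{proof}
Fix $t_*$ near $T$ and define the finite nondecreasing function
\[
\Lambda(t)=1+\sup_{t_*\le t'\le t}\Big(\sup_{r\le r_0}(\lambda+r)^\beta|w|+\lambda^{\beta-1}|G(0,t')|\Big),
\]
where $\lambda$ and $w$ are evaluated at $t'$. We have
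\[
|E[w](x)-E[w](0)|\le\frac1{2\pi}\int\frac{|x|\,|w(y)|}{|y|\,|x-y|}\,dy .
\]
Use $|w|\le\Lambda|y|^{-\beta}$ in $B_{r_0}$ and $\|w\|_{L^1}\le2M$ outside. Since $\bv$ is Lipschitz, this gives
\begin{equation}\label{Gb}
|G|\le C\Lambda(t)(\lambda+r)^{1-\beta}\qquad(r\le r_0/2).
\end{equation}

\emph{The core.} We claim that for every $K$,
\begin{equation}\label{core}
\sup_{r\le K\lambda}(\lambda+r)^\beta|w|+\lambda^{\beta-1}|G(0,t)|=o(\Lambda(t))\qquad(t\to T).
\end{equation}
Let $t_j\to T$ and $\lambda_j=\lambda(t_j)$, and set
\[
(w_j,G_j)(y,s)=\Lambda(t_j)^{-1}\big(\lambda_j^\beta w,\ \lambda_j^{\beta-1}G\big)(\lambda_jy,\,t_j+\lambda_j^2s).
\]
By Lemma \ref{bubble}(a), $\lambda(t_j+\lambda_j^2s)/\lambda_j\to1$ locally uniformly in $s$. So on each compact set, for large $j$, we have $|w_j|\le C\jy^{-\beta}$ and $|G_j|\le C\jy^{1-\beta}$, with $C$ independent of the set. Also $\nabla\cdot G_j=-w_j$ and $\operatorname{curl}G_j=O(\lambda_j^\beta)$.

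Interior estimates for \eqref{weq} on centered balls show that a subsequence of $w_j$ converges locally uniformly with all spatial derivatives. Then $G_j(0,s)$ converges by \eqref{mod}, since $\nabla^2U(0)$ is invertible. The difference $G_j(y,s)-G_j(0,s)$ converges as well, because the region outside $B_R$ contributes $O(R^{-\beta}+\lambda_j^\beta)$ to it on compact sets. In the limit $\Pi$ can be dropped from \eqref{weq}, since $\bar w=\overline{G_r}=0$. Lemma \ref{liou} shows that the limit of $w_j$ is zero. By \eqref{mod}, $G_j(0,0)\to0$. This proves \eqref{core}.

\emph{The surrounding annulus.} Fix $\eta\in(0,1)$ and take $K,r_1$ from Lemma \ref{bubble}(c). Choose $t_1$ so that, for $t\ge t_1$, that estimate holds and the left side of \eqref{core} is at most $\eta\Lambda(t)$. Let $t_1<t_2<T$. In the region $K\lambda(t)<r<r_1$, $t_1<t\le t_2$, equations \eqref{weq} and \eqref{Gb} give
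\[
\Big|\Big(\partial_t-\Delta-\frac nr\partial_r\Big)w\Big|\le C\eta\Lambda(t_2)r^{-2-\beta}.
\]
Since $n\ge3$ there,
\[
\Big(\partial_t-\Delta-\frac nr\partial_r\Big)r^{-\beta}=\beta(n-\beta)r^{-2-\beta}\ge2\beta r^{-2-\beta}.
\]
On $r=K\lambda$ we have $r^\beta|w|\le\eta\Lambda(t_2)$. At $t=t_1$, and for $r_1\le r\le r_0$, the function $w$ is bounded independently of $t_2$. The maximum principle and \eqref{core} therefore give
\[
\Lambda(t_2)\le C_\eta+C\eta\Lambda(t_2),
\]
where $C$ is independent of $\eta$ and both constants are independent of $t_2$. Choosing $\eta$ small shows that $\Lambda$ is bounded.

This proves the case $k=0$, for $r\le r_0/2$ and every $\beta$. It also bounds $\dot\xi=E[w](0)+\bv(\xi)-G(0)$. Lemma \ref{bubble}(b) and averaging over rotations give $|\nabla^mw|\le C(\lambda+r)^{-2-m}$ and $|\nabla^mG|\le C(\lambda+r)^{-1-m}$ for all $m\ge1$. On balls of radius $c(\lambda+r)$, interpolate these bounds with the case $k=0$ for the exponent $\beta/2$. The loss is at most $(\lambda+r)^{-2k/m}$, so $m\ge4k/\beta$ suffices.
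\end{proof}

\subsection{Bounds on the density}
\begin{lemma}\label{scale}
For every $\eps>0$ we have $\lambda(t)\ge c(T-t)^{1/2+\eps}$.
\end{lemma}
\begin{proof}
\emph{Step 1: two moments.} Lemma \ref{radial} with $\beta=1/2$ gives $|F|\le Cr$ in \eqref{neq} for $r\le r_0/4$. Replace $n$ by $n(\varrho(r),t)$, where $\varrho\le r_0/4$ is smooth and nondecreasing, equals $r$ on $[0,r_0/8]$, and is constant for large $r$. Then \eqref{neq} holds for all $r>0$, with a new $F$ that still satisfies $|F|\le Cr$. Put
\[
\theta=T-t,\qquad\tau=-\log\theta,\qquad\zeta=r^2/4\theta,\qquad q(\zeta,\tau)=n-4 .
\]
The function $q$ is bounded and nondecreasing in $\zeta$, $q(0,\tau)=-4$, and
\[
q_\tau=\zeta q_{\zeta\zeta}+(2+q/2-\zeta)q_\zeta+O(\theta^{3/2}\zeta^{1/2}).
\]
Let $q_0=\int qe^{-\zeta}$ and $q_1=\int q\zeta e^{-\zeta}$, with integrals over $\zeta>0$. Integrate by parts. The boundary term $q+q^2/4$ vanishes at $\zeta=0$, and we obtain
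\begin{equation}\label{mom}
q_0'=q_0+\frac14\int q^2e^{-\zeta}+O(\theta^{3/2}),\qquad
q_1'=\frac14\int q^2(\zeta-1)e^{-\zeta}+O(\theta^{3/2}).
\end{equation}
For $\zeta\le1$ we have $q_\zeta=2\theta\bar u\ge c\theta$ by Lemma \ref{collapse}(a). Hence
\[
q_1-q_0=\int q_\zeta\,\zeta e^{-\zeta}\ge c\theta .
\]
Write $q^\pm$ for the positive and negative parts of $q$. Monotonicity gives
\[
\int|q-q_0|e^{-\zeta}\le2\int q_\zeta(1-e^{-\zeta})e^{-\zeta}\le2(q_1-q_0),\qquad
\int q^-\zeta e^{-\zeta}\le\int q^-e^{-\zeta}.
\]
Therefore $P=\int|q|(1+\zeta)e^{-\zeta}$ satisfies $c\theta\le P\le C(|q_0|+|q_1|)$.

Let $\nu=\lambda^2/4\theta$. By Lemma \ref{bubble}(a), $\nu\to0$ and $q(\nu\zeta,\tau)\to-4/(1+\zeta)$. This limit is not integrable, so $\nu=o(P)$. Splitting the integral at $r=K\lambda$ and $r=r_1$, Lemma \ref{bubble}(c) gives
\[
\int q^2(1+\zeta)e^{-\zeta}\le CK^2\nu+\eta P+o(\theta).
\]
As $\eta$ is arbitrary, the left side is $o(P)$. Thus \eqref{mom} becomes
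\[
q_0'=q_0+o(|q_0|+|q_1|),\qquad q_1'=o(|q_0|+|q_1|).
\]
We now argue as in the ODE lemma of Merle and Zaag \cite{MZ}. Fix $\delta>0$ and suppose that $|q_0|\ge\delta|q_1|$ at a sufficiently late time. Then $|q_0|'\ge|q_0|/2>0$ and $\delta|q_1'|\le|q_0|/4$. So the inequality persists and $|q_0|$ grows exponentially, which is impossible. Hence $q_0=o(|q_1|)$. It follows that $q_1>0$ and $q_1'=o(q_1)$, so $q_1=\theta^{o(1)}$.

\emph{Step 2: a mass deficit.} Integrating $q_0'\ge q_0-C\theta^{3/2}$ up to $\tau=\infty$ gives $q_0\le C\theta^{3/2}$. Cauchy--Schwarz gives $q_1^2\le C\int q^+e^{-\zeta}$. So, given $\eps>0$, there is $t_1<T$ such that
\[
\int q^-e^{-\zeta}=\int q^+e^{-\zeta}-q_0\ge5\theta^\eps\qquad(t\ge t_1).
\]
The left side is at most $4\theta^\eps+q^-(\theta^\eps,\tau)$. Consequently
\begin{equation}\label{deficit}
n\big(2\theta^{(1+\eps)/2},t\big)\le4-\theta^\eps\qquad(t\ge t_1).
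\end{equation}

\emph{Step 3: comparison.} Fix $t_2$ close to $T$ and put
\[
\delta=(T-t_2)^\eps,\qquad R=(T-t_2)^{(1+\eps)/2},\qquad\ell^2=\delta R^2/8,\qquad
\hat n(r)=\frac{4r^2}{\ell^2+r^2}-C_1r^3,
\]
where $C_1$ is chosen so that $|F|\le3C_1r$. Since $R^3=o(\delta)$, we have $\hat n_r\ge0$ and $\hat n\ge r^2/R^2$ on $[0,R]$, and $\hat n(R)\ge4-\delta$. The first term of $\hat n$ is a steady solution of \eqref{neq} with $F=0$. Hence
\[
\hat n_{rr}+\frac{\hat n-1}r\hat n_r\le-3C_1r,
\]
so $\hat n$ is a supersolution. At $t=t_1$ we have $n\le Cr^2\le\hat n$ on $[0,R]$. At $r=R$ we have $n\le\hat n$ for $t_1\le t\le t_2$, by \eqref{deficit}. Both functions vanish at $r=0$. The difference $n-\hat n$ satisfies a linear parabolic inequality whose zeroth-order coefficient $n_r/r=\bar u$ is bounded on $[t_1,t_2]$. So $n\le\hat n$ on $[0,R]\times[t_1,t_2]$. Dividing by $r^2$ and letting $r\to0$ gives $u(0,t_2)\le8/\ell^2$, that is, $\lambda(t_2)\ge\ell$.
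\end{proof}

From now on let $d=d(x,t)=r+\sqrt{T-t}$.

\begin{lemma}\label{lower}
For every $\eps>0$, for $r\le r_0/4$ and $t$ near $T$,
\[
cd^{1+\eps}\le\lambda+r\le d,\qquad cd^{-2+\eps}\le u\le Cd^{-2-\eps}.
\]
\end{lemma}
\begin{proof}
Everything except the lower bound on $u$ follows from Lemmas \ref{bubble} and \ref{scale}. For that bound we may assume that $d$ is small, by Lemma \ref{collapse}(a). Fix $(x,t)$ and put $t'=T-4d^2$ and $\ell=\lambda(t')$. Then $cd^{1+\eps}\le\ell\le d$, and $u(\cdot,t')\ge\ell^{-2}$ on $B_\ell$.

By \eqref{ueq}, $u$ is a supersolution of a drift--diffusion operator whose drift is at most $C_0/r$ in $B_{r_0/4}$. For times $t''\in[t',t]$ we use the Krylov--Safonov type barrier
\[
\ell^{2p-2}\omega^{-p}(1-\zeta)_+^2,\qquad\omega=\ell^2+t''-t',\quad\zeta=r^2/\omega .
\]
Applying the operator to it gives at most $\ell^{2p-2}\omega^{-p-1}$ times
\[
-p(1-\zeta)^2+(2\zeta+8+4C_0)(1-\zeta)-8\zeta .
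\]
This is nonpositive on $[0,1]$ if $p=p(C_0)$ is large. Hence $u$ stays above the barrier. At $(x,t)$ we have $3d^2\le\omega\le5d^2$ and $\zeta\le1/3$. So $u(x,t)\ge cd^{-2+(2p-2)\eps}$. Since $p$ does not depend on $\eps$, the claim follows.
\end{proof}

\begin{lemma}\label{far}
There are $R$ and $C$ such that $|\A(x,t)|\le C|x|$ for $|x|\ge R$ and $t_0\le t<T$.
\end{lemma}
\begin{proof}
We use Hamilton's gradient argument \cite{Ham}. Let $B_{R-2}$ contain all collapses, and work on $|x|\ge R$, $t_0/2\le t<T$. Put $\mathcal P=\partial_t-\Delta+V\cdot\nabla$, $f=|\nabla\rho|^2/\rho$ and $g=\rho\log(C_0/\rho)$, where $C_0\ge3\sup\rho$ on this region. The function $f$ is bounded, since $\rho>0$ is bounded in $C^2$. Equation \eqref{nondiv} gives $\mathcal Pf\le Cf$ and $\mathcal Pg\ge f$.

For small $c$, the bounded function $c(t-t_0/2)f-g$ is therefore a subsolution and is nonpositive on the parabolic boundary. Hence $|\nabla\log\rho|^2\le C\log(C_0/\rho)$ for $t\ge t_0$. A Harnack chain gives $\rho\ge ce^{-C|x|^2}$ for $t\ge t_0$. Since $V$ is bounded, the lemma follows.
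\end{proof}

\subsection{Smoothness of the flow map}
We can now prove the main result. Write $\xi_i$ and $\lambda_i$ for the center and width of the $i$th collapse, as defined in Section \ref{frame}.

\begin{theorem}\label{main}
Let $\rho$ be a solution of \eqref{ks} as in Section 2, with $T<\infty$, and suppose that all its collapses are simple. This holds if $M\le16\pi$, and also if $\bv=0$ and $\rho^0$ is radial. Then the following hold.
\begin{enumerate}
\item[(i)] The flow map extends to $t=T$ and is a $C^\infty$ function of $(a,\sigma)\in\R^2\times[0,1]$. For every closed square $Q$, every $k$ and every $\eps>0$,
\[
\|X_t-X_T\|_{C^k(Q)}\le C(T-t)^{1/2-\eps}.
\]
\item[(ii)] The sets $D_i=X_T^{-1}(\{x_i\})$ are disjoint smoothly embedded closed discs. More precisely, there is a diffeomorphism $S^i$ from a neighborhood of $D_i$ onto a neighborhood of $\overline B_1$ such that
\[
S^i(D_i)=\overline B_1,\qquad8\det DS^i=\rho(\cdot,t_0)\ \text{ on }D_i .
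\]
The map $X_T$ is a diffeomorphism from $\R^2\setminus\bigcup_iD_i$ onto $\R^2\setminus\bigcup_i\{x_i\}$.
\item[(iii)] Locally uniformly in the interior of $D_i$,
\[
\lim_{t\to T}\frac{X_t(a)-\xi_i(t)}{\lambda_i(t)}=\frac{S^i(a)}{\sqrt{1-|S^i(a)|^2}} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The two sufficient conditions come from Lemma \ref{collapse}. In Steps 1 and 2 we fix one collapse, place it at the origin, and drop the index.

\emph{Step 1: estimates in mass coordinates.} On $r\le r_0/4$ and for $t$ near $T$, write $f\in\cO^\gamma$ if
\[
|\nabla^kf|\le C_{k,\eps}\,d^{\gamma-k-\eps}\qquad\text{for all }k\ge0,\ \eps>0 .
\]
Products add the exponents, and $\nabla$ lowers the exponent by one. Lemmas \ref{bubble}, \ref{radial} and \ref{lower} give
\[
u,\bar u\in\cO^{-2},\qquad1/u,\,1/\bar u\in\cO^2,\qquad w\in\cO^0,\qquad G\in\cO^1 .
\]
The field $\overline{wG_r}\,x/r$ is the average of the field $wG$ under the orthogonal group, so it is smooth and lies in $\cO^1$. By \eqref{e}, $e\in\cO^1$.

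Next, $n/r^2\in\cO^{-2}$ and $n/r^2\ge cd^{-2+\eps}$. For $r\le\sqrt{T-t}$ this follows from $n/r^2=\int_0^1\bar u(sx)s\,ds$. For larger $r$ it follows from $1\le n\le C$ and $\nabla n=\bar ux$. Hence $Y_t=\frac12(n/r^2)^{1/2}x\in\cO^0$. By \eqref{Y},
\[
(DY_t)^{-1}=\frac8{\bar u}\operatorname{adj}DY_t\in\cO^1 .
\]
So differentiation in the variable $y=Y_t(x)$ maps each class $\cO^\gamma$ into itself. In other words, for $f\in\cO^\gamma$ and \emph{every} $k$,
\[
|\nabla_y^k(f\circ R_t)|\le C_{k,\eps}\,d^{\gamma-\eps}.
\]
Apply this to $x\in\cO^1$ and to $DY_t\,e\in\cO^0$. On $Y_t(B_{r_0/4})$ we obtain
\begin{equation}\label{key}
|\nabla^kR_t|\le C_k,\qquad|\nabla^kb|\le C_{k,\eps}(T-t)^{-\eps}.
\end{equation}

\emph{Step 2: the collapsing particles.} For $0<r\le r_0/4$, $n(r,t)$ converges to $n(r,T)=\rho_T(B_r)/2\pi$. This limit is continuous and strictly increasing in $r$, and tends to $4$ as $r\to0$. So we can choose $\kappa>0$ and $t_1<T$ with
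\[
\overline B_{1+4\kappa}\subset Y_t(B_{r_0/4})\quad(t\ge t_1),\qquad\int_{t_1}^T\|b\|_{L^\infty(B_{1+4\kappa})}\,dt<\kappa .
\]
Let $\Omega=X_{t_1}^{-1}\big(\xi(t_1)+R_{t_1}(B_{1+2\kappa})\big)$. For $a\in\Omega$, the solution $S_t(a)$ of \eqref{factor} stays in $B_{1+3\kappa}$. All $C^k$ norms of $b$ are integrable in time. By Gronwall's inequality, $S_t$ converges in $C^\infty_{\rm loc}(\Omega)$ to a diffeomorphism $S$ onto its image. Solving the ODE backward shows that this image contains $B_{1+\kappa}$.

By Lemma \ref{bubble}(a), $Y_t(\lambda y)\to y/\jy$. Thus, locally uniformly in $B_1$,
\begin{equation}\label{inner}
R_t(y)/\lambda(t)\to y/\sqrt{1-|y|^2}.
\end{equation}
For $1<|y|<1+4\kappa$, $R_t(y)$ converges to $ry/|y|$, where $r>0$ solves $n(r,T)=4|y|^2$. By \eqref{key}, $R_t$ therefore converges in $C^\infty$ on $B_{1+4\kappa}$ to a map $R_T$ whose zero set is exactly $\overline B_1$. Hence $X_t\to R_T\circ S$ in $C^\infty_{\rm loc}(\Omega)$.

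Suppose a trajectory has $\liminf_{t\to T}|X_t(a)|=0$. Then $|S_t(a)|<1+\kappa$ at some $t\ge t_1$, and following it backward shows that $a\in\Omega$. So the labels that reach the origin form the set $D=S^{-1}(\overline B_1)$. By \eqref{jac} and \eqref{Y},
\[
8\det DS_t=(\bar u/u)\,\rho(\cdot,t_0),
\]
where $\bar u/u=1+O(d^{2-\eps})$ is evaluated along the trajectory. This factor tends to $1$ on $D$. Assertion (iii) follows from \eqref{inner}.

\emph{Step 3: the other particles.} By Lemma \ref{far}, bounded sets remain bounded under the forward and backward flows, uniformly in time. A trajectory with label outside $\bigcup D_i$ stays away from all collapses. Near it, $\A$ has bounded spatial derivatives up to time $T$, by Lemma \ref{collapse}(a). So $X_t$ converges smoothly near such a label to a local diffeomorphism. The ODE can be solved uniquely backward from any point other than a collapse. This completes (ii), and shows that $X_t\to X_T$ in $C^\infty_{\rm loc}(\R^2)$.

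\emph{Step 4: regularity in time.} Let $\theta=T-t$ be small and put $L=\theta^{1/2+\eps}$. By Lemma \ref{scale}, $\rho\le CL^{-2}$ on $\R^2\times[t-L^2,t]$. Rescale by $L$. By (R), the spatial derivatives of $V$ are bounded on the later part of this interval. Local estimates for the linear equation $\rho_t=\Delta\rho-\nabla\cdot(V\rho)$ then bound the spatial derivatives of $\rho$ in $L^1\cap L^\infty$. Differentiating this equation and $V=\bv+E[\rho]$ in time bounds all space-time derivatives of $V$. In the original variables we obtain
\[
|\partial_t^l\nabla^kV|\le CL^{-1-k-2l},\qquad
|\partial_t^l\nabla^k\rho(x,t)|\le CL^{-k-2l}\sup_{B_L(x)\times[t-L^2,t]}\rho .
\]
Since $\dot\xi_i$ is bounded, $d$ varies by a bounded factor on such a cylinder. By Lemmas \ref{lower} and \ref{collapse}(a), the supremum is at most $C\theta^{-\eps}\rho(x,t)$ for $x$ in a compact set. As $\eps$ is arbitrary,
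\[
|\partial_t^l\nabla^k\A|\le C\theta^{-(1+k+2l)/2-\eps}
\]
on compact sets. Differentiating \eqref{ode} gives $|\partial_t^lX_t|\le C\theta^{1/2-l-\eps}$ on $Q$ for all $l\ge1$.

Now $\partial_\sigma=-\sigma^{-2}\theta\,\partial_t$, and $\sigma^{-1}$ grows only like $|\log\theta|$. So all pure $\sigma$-derivatives of $X$ are bounded on $Q\times(0,1)$. All pure $a$-derivatives are bounded by Step 3. On a box this implies $X\in H^m$ for every $m$, hence smoothness up to the boundary. Finally, the case $l=1$ gives the rate in (i) for $k=0$. Interpolation with the uniform $C^m$ bounds gives it for every $k$.
\end{proof}

By \eqref{jac}, the specific volume $1/\rho(X_t(a),t)$ is also smooth in $(a,\sigma)$ up to the blow-up time. At that time it vanishes exactly on the discs $D_i$. The map $X_T$ is constant on each disc, so $C^\infty$ cannot be improved to real analytic.

\subsection{Comparison with Eulerian approximation}
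Let $H(t)=\|\rho(t)\|_\infty$. We compare the two descriptions using the same approximation class.

\begin{corollary}\label{cor}
Assume the hypotheses of Theorem \ref{main}, and let $Q$ be any closed square of labels.
\begin{enumerate}
\item[(i)] There are polynomial maps $P_N(a,\sigma)$ of degree at most $N$ such that $\Phi_t=P_N(\cdot,\sigma(t))$ satisfies, for every $k$,
\[
\sup_{t_0\le t\le T}\|\Phi_t-X_t\|_{C^1(Q)}\le C_kN^{-k}.
\]
\item[(ii)] For each $\gamma>0$ there is $C_\gamma$ with the following property. If $t_0\le t<T$, $0<\delta<1$ and $N\ge C_\gamma(H(t)/\delta)^\gamma$, then $\Phi_t$ is a diffeomorphism from $Q$ onto its image. The density defined by $\rho_N(\Phi_t(a))\det D\Phi_t(a)=\rho(a,t_0)$ satisfies
\[
|\rho_N-\rho(t)|\le\delta\rho(t)\qquad\text{on }\Phi_t(Q).
\]
\item[(iii)] Let $B$ be an open ball containing the collapses. For $t$ near $T$, every polynomial $p$ with $|p-\rho(t)|\le H(t)/4$ on $B$ has degree at least $cH(t)^{1/2}$.
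\end{enumerate}
\end{corollary}
\begin{proof}
(i) Truncate the Chebyshev series of the smooth function $X$ on $Q\times[0,1]$.

(ii) On compact sets of labels, $|DX_t|\le C$, and $\det DX_t\ge c/H$ by \eqref{jac}. Hence $|DX_t^{-1}|\le CH$ on a fixed ball containing all the sets $X_t(Q)$. It follows that $|X_t(a)-X_t(a')|\ge c|a-a'|/H$ on $Q$.

Let $\eta$ be the error in (i). If $H\eta$ is small, then $\Phi_t$ is injective and $|\det D\Phi_t/\det DX_t-1|\le CH\eta$. By Lemmas \ref{bubble}(b) and \ref{collapse}(a), $|\nabla\rho|\le CH^{3/2}$, and $\rho\ge c$ on compact sets. So $|\rho(\Phi_t,t)/\rho(X_t,t)-1|\le CH^{3/2}\eta$. It suffices to have $\eta\le c\delta H^{-3/2}$, which (i) provides with $k\ge3/(2\gamma)$.

(iii) The maximum $H$ is attained at some $\xi_i$, and $H=8/\lambda_i^2$. At distance $2\lambda_i$ from $\xi_i$ the density is $(1/25+o(1))H$. So $p$ changes by at least $H/3$ along a segment of length $2\lambda_i$. Also $|p|\le5H/4$ on $B$. Bernstein's inequality on the line through that segment gives $H/\lambda_i\le CH\deg p$.
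\end{proof}

\section{Test problems}
In this section we state what the results give for the test problems of \cite{FNZ}. No new computations are involved.

\subsection{Test problem 1: a uniform disc}
Here $\bv=0$ and $\rho^0=16\cdot\mathbf 1_{B_1}$, so $M=16\pi$. The solution blows up and Theorem \ref{main} applies. The set $D$ is the centered disc on which $\rho(t_0)$ has mass $8\pi$. Its radius tends to $1/\sqrt2$ as $t_0\to0$. Thus a smooth map sends exactly half of the population to one point.

\subsection{Test problem 2: two clusters}
In the first case, $\bv=0$ and the initial density consists of two disjoint uniform discs of mass $7\pi$ each. Since $M=14\pi$, there is exactly one collapse and Theorem \ref{main} applies. Neither cluster alone carries the mass $8\pi$, yet for every $t_0>0$ the collapsing particles form a single smooth disc.

In the second case $M=24\pi$, and the data are symmetric under $x\mapsto-x$. If the origin is not a collapse, there are two collapses, each of mass less than $12\pi$. They are simple by Lemma \ref{collapse}, and the theorem applies. The simulations in \cite{FNZ} indicate this alternative, but we do not prove that it occurs.

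\subsection{Test problem 3: advection}
Here $M=16\pi$ and $\bv=A(e^{-x_2^2},0)$. This field satisfies the assumptions of Section 2. So for every amplitude $A$, either the solution is global, or it has exactly one collapse and Theorem \ref{main} and Corollary \ref{cor} hold.

\subsection{Test problem 4: three dimensions}
Consider \eqref{ks} in $\R^3$, with $\bv=0$ and $E[\rho]=\nabla(-\Delta)^{-1}\rho$. It has an explicit self-similar blow-up profile, which is stable under radial perturbations \cite{GS}. For solutions with this profile the conclusion of Theorem \ref{main} is false.

\begin{proposition}\label{3d}
Let $\rho$ be a smooth positive radial solution in $\R^3$ such that, locally uniformly as $t\to T$,
\[
(T-t)\rho(\sqrt{T-t}\,y,t)\to\frac{4(6+|y|^2)}{(2+|y|^2)^2}.
\]
Then for every $\alpha\in(0,1)$, the family $X_t$ is unbounded in $C^{3,\alpha}$ on every neighborhood of the origin.
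\end{proposition}
\begin{proof}
Write $X_t(ae_1)=f_t(a)e_1$ for $a\ge0$. The flow preserves the mass of centered balls, so
\[
\int_0^{f_t(a)}\rho(r,t)r^2\,dr=\int_0^a\rho(r,t_0)r^2\,dr .
\]
Let $L=(T-t)^{1/6}$ and $\kappa=\rho(0,t_0)/12$. The profile has integral $4R^3/(2+R^2)$ over $[0,R]$ against $r^2dr$. Hence $L^{-3}f_t(La)\to\Gamma(a)$, where $\Gamma^3/(2+\Gamma^2)=\kappa a^3$.

If $f_t$ were bounded in $C^{3,\alpha}$ near $0$, Taylor's formula would show that $\Gamma$ is a polynomial of degree at most three. But $\Gamma-\kappa a^3=2\Gamma/(2+\Gamma^2)$ is positive for $a>0$ and tends to zero as $a\to\infty$. No polynomial has both properties.
\end{proof}

\section{Conclusion}
A simple collapse of the planar KS system is smooth in Lagrangian variables. The flow map converges with all its spatial derivatives, and each Dirac mass is the image of a smoothly bounded disc. This justifies the premise of Lagrangian solvers at the level of approximation: polynomial maps converge faster than any power of the degree, uniformly up to blow-up.

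The results do not address the training of a network or the approximation power of a particular invertible architecture. They also leave open collapses of mass $16\pi$ or more, such as the collision in \cite{CGMN2}. There the density is not close to radial, and the mass coordinates of Section 3 would have to be replaced.

\end{document}
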